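# The budget needed to minimize the surviving walks in an undirected network: a tight threshold under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Keywords:** Complex network; Targeted immunization; Set influence; Hardness of approximation

## Abstract

The set influence method of Zhou et al. immunizes a network by deleting $k$ nodes that meet many walks of length $h$. Its $(1-1/e)$ guarantee concerns the walks that are destroyed, whereas its estimate of the spectral radius depends on the walks that survive. We ask how many nodes a polynomial-time algorithm must delete so that it leaves at most a constant times as many walks as the best $k$ nodes. For every fixed $h$, under the Unique Games Conjecture and P ≠ NP, the threshold in undirected, unweighted networks is $\beta(h)k$, where

$$\beta(h)=\begin{cases}\max\{2,\,h-1\}, & h\text{ odd},\\ \max\{2,\,h/2\}, & h\text{ even}.\end{cases}$$

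With $(\beta(h)+\varepsilon)k$ nodes, a deterministic algorithm unconditionally achieves a factor that depends only on $h$ and $\varepsilon$. With $(\beta(h)-\varepsilon)k$ nodes, the conjecture implies that even a factor $N^c$ is NP-hard, where $N$ is the network size and $c=c(h,\varepsilon)>0$. In comparison, the greedy Set Influence Algorithm needs $\Theta(k\log N)$ nodes in the worst case.

## 1. Introduction

Whether an epidemic or a piece of malicious information dies out depends, in standard models, on the spectral radius of the contact network [2]. Many immunization methods therefore delete a few key nodes to reduce this eigenvalue. Some score the nodes by an eigenvector [3], and others count walks [1,4,5].

Zhou et al. [1] estimate the spectral radius of the remaining network by $(W_h/N)^{1/h}$, where $W_h$ is its number of walks of length $h$. They call the number of destroyed walks the *set influence*, and their Set Influence Algorithm (SIA) maximizes it greedily with ratio $1-1/e$. However, this ratio gives no multiplicative bound on the estimate. If the best $k$ nodes destroy nearly every walk, the guarantee still allows a third of all walks to survive.

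This study determines how much extra budget is needed to obtain such a bound. To our knowledge, the previous bounds on the budget factor were $2$ from below, by vertex cover [10], and $h+1$ from above, by partial covering [7]. The answer depends on the parity of $h$:

| $h$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| Previous upper bound | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
| Threshold $\beta(h)$ | 2 | 2 | 2 | 2 | 4 | 3 | 6 | 4 | 8 | 5 |

Our contributions, all for fixed $h$ and $\varepsilon$, are the following.

- Under the Unique Games Conjecture (UGC), we prove that it is NP-hard to approximate the surviving walks within $N^c$ using $(\beta(h)-\varepsilon)k$ nodes. This bound is new for every $h\ge5$.
- We give a polynomial-time algorithm that achieves a constant factor using $(\beta(h)+\varepsilon)k$ nodes. At $h=3$, the length recommended in [1], this lowers the budget factor from $4$ to $2+\varepsilon$.
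- For even $h$, we show that $(h/2+1)k$ nodes suffice with no loss in the number of walks.
- We construct networks on which SIA needs $\Omega(k\log N)$ nodes to achieve any finite factor.

Section 2 reviews earlier work. Section 3 defines the problem and states the lower bound, which is proved in Appendix A. Section 4 gives the matching algorithm, Section 5 compares it with SIA, and Section 6 concludes.

## 2. Related work

Three lines of research are relevant.

**Walk-based immunization:** Saha et al. [4] hit closed walks of logarithmic length and obtain logarithmic budget factors for reducing the spectral radius. Ahmad et al. [5] use short closed walks. Angriman et al. [6] maximize a discounted count of the walks met by a node set, and prove NP-hardness and a greedy guarantee. These works do not give a budget threshold for the objective of [1].

**Covering algorithms:** Partial set cover has an $f$-approximation when each element lies in at most $f$ sets [7]. For walks, $f=h+1$. We use pipage rounding from Ageev and Sviridenko [8]. We also borrow the idea of complementary rounding thresholds from vertex cover in partite hypergraphs [9].

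**Hardness of node deletion:** Under the UGC, Khot and Regev [10] proved that the factor $2$ is optimal for vertex cover. Svensson [11] proved that the factor $r$ is optimal for hitting all $r$-node paths of an acyclic digraph. His theorem settles the directed version of our problem at $h+1$ and is the starting point of our reduction. Lee [12] obtained related bounds for length-bounded cuts. Undirected problems can be much easier than directed ones: for fixed $r$, hitting all simple $r$-node paths has an $O(\log r)$-approximation [13]. Our Lemma 5 is an elementary relative of the density theorem for trees of Furstenberg and Weiss [14].

A recent preprint [15] gives a proof of the UGC. We keep the conjecture as an explicit hypothesis, which that result would remove.

## 3. Preliminary

### 3.1. Symbols and notations

A network $G=(V,E)$ is a simple, undirected, unweighted graph with $N$ nodes and adjacency matrix $A$. A walk of length $t$ is an ordered sequence of $t+1$ nodes in which consecutive nodes are adjacent. Nodes may repeat. Table 1 lists the main symbols.

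**Table 1.** Main symbols.

| Symbol | Description |
|---|---|
| $W_h(G)=\mathbf 1^TA^h\mathbf 1$ | Number of walks of length $h$ |
| $G-S$ | Network after deleting the node set $S$ |
| $\mathrm{OPT}$ | Minimum of $W_h(G-S)$ over sets of at most $k$ nodes |
| $\lambda(\cdot)$ | Spectral radius |
| $\mathcal P_t$, $\mathcal P_t(u)$ | Walks of length $t$ in $G$, and those starting at $u$ |
| $m$ | $\lfloor h/2\rfloor$ |
| $(y)_+$ | $\max\{y,0\}$ |

The set influence of [1] is $\Delta\lambda(S,h)=W_h(G)-W_h(G-S)$. Each round of SIA deletes a node that lies on the largest number of remaining walks of length $h$.

### 3.2. Problem definition

**Problem 1.** Surviving walk minimization, for a fixed length $h$.

**Input:** A network $G$ and a budget $k$.

**Output:** A set $S$ of at most $k$ nodes that minimizes $W_h(G-S)$.

This problem has the same optimal solutions as Problem 2 of [1]. A *$(b,C)$-algorithm* runs in polynomial time and returns a set $S$ with

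$$|S|\le bk\qquad\text{and}\qquad W_h(G-S)\le C\cdot\mathrm{OPT}.$$

**Theorem 1.** *Assume the UGC. For every fixed $h\ge1$ and $\varepsilon\in(0,1)$ there is $c>0$ such that, given $G$, $k$ and an integer $T\ge0$, it is NP-hard to distinguish between the following cases.*

- *Yes: $\mathrm{OPT}\le T$.*
- *No: $W_h(G-S)>N^cT$ whenever $|S|\le(\beta(h)-\varepsilon)k$.*

*Hence there is no $(\beta(h)-\varepsilon,N^c)$-algorithm unless P = NP.*

**Proof.** See Appendix A. □

### 3.3. Challenge

**Lower bound:** An undirected walk can move back and forth on one edge. Destroying all walks is therefore just vertex cover, for every $h$. To exceed the factor $2$, a reduction must make prescribed long routes far more numerous than all backtracking routes. It must also prevent these routes from being cut cheaply. In a layered construction, for example, deleting one layer cuts them all.

**Upper bound:** A fractional solution can place weight $1/(h+1)$ on every node of a walk. Direct rounding then loses the factor $h+1$, so an improvement must exploit the symmetry of $A$.

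## 4. The proposed method

### 4.1. Motivation

Three observations reduce the rounding loss. First, an even walk consists of two half-walks from its midpoint, and each half can be treated separately. Second, only $O(k)$ nodes carry substantial fractional weight, and a spectral bound controls the walks with both ends among them. Third, a degree comparison handles the walks with exactly one such end. The last two observations let us disregard the endpoints. This leaves $h/2$ nodes per half-walk for even $h$, and $h-1$ nodes per walk for odd $h$.

### 4.2. Analysis of objective function

For $x\in[0,1]^V$ and a walk $P$, let $x(P)$ be the sum of $x_v$ over the distinct nodes of $P$, and put $z(P)=(1-x(P))_+$. Define

$$F(x)=\begin{cases}\displaystyle\sum_{P\in\mathcal P_h}z(P), & h\text{ odd},\\[3mm] \displaystyle\sum_{u\in V}\Big(\sum_{P\in\mathcal P_m(u)}z(P)\Big)^2, & h\text{ even}.\end{cases}$$

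Let $M(x)$ be the matrix with entries $A_{uv}(1-x_u-x_v)_+$. For an integer $\ell\ge0$, consider the program

$$\text{minimize }\ \Phi(x)=F(x)+\ell\,\lambda(M(x))^h\quad\text{subject to }\ x\in[0,1]^V,\ \ \sum_vx_v\le k+\ell. \tag{1}$$

**Lemma 1.** *Program (1) is convex, and its minimum is at most $\mathrm{OPT}$.*

**Proof.** Each $z(P)$ is nonnegative and convex, so $F$ is convex. On nonnegative symmetric matrices, $\lambda$ is convex and entrywise nondecreasing. The entries of $M(x)$ are convex, so $\lambda(M(x))^h$ is convex as well.

Delete an optimal set and then run $\ell$ rounds of SIA, stopping if no nodes remain. Let $S'$ be the set of all deleted nodes, and let $\tau$ be the largest number of walks of length $h$ through one node of $G-S'$, or zero if there is no node. Each round destroyed at least $\tau$ walks, so

$$W_h(G-S')+\ell\tau\le\mathrm{OPT}.$$

Every row sum of the $h$th power of the adjacency matrix of $G-S'$ is at most $\tau$. Thus $\lambda(G-S')^h\le\tau$. At the indicator vector of $S'$, we have $F=W_h(G-S')$ and $\lambda(M)=\lambda(G-S')$, which proves the bound. □

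For fixed $h$, the function $\Phi$ can be evaluated to any precision in polynomial time. The ellipsoid method [16] therefore finds a feasible rational $x$ with

$$\Phi(x)\le\mathrm{OPT}+\tfrac12. \tag{2}$$

We first round without any loss in the number of walks. The odd case of the next theorem follows from [7] and is included for comparison.

**Theorem 2.** *For fixed $h$, there is a deterministic $(b,1)$-algorithm, where $b=h/2+1$ for even $h$ and $b=h+1$ for odd $h$.*

**Proof.** Solve (1) with $\ell=0$. Delete each node $v$ independently with probability $\pi_v=\min\{1,bx_v\}$.

A walk $P$ with at most $b$ distinct nodes survives with probability at most $z(P)^b$. This is clear if one of its nodes has $\pi_v=1$. Otherwise, apply the AM–GM inequality to the numbers $1-bx_v$, padded with ones to $b$ numbers.

For odd $h$, the expected number of surviving walks is thus at most $F(x)$. For even $h$, the Cauchy–Schwarz inequality shows that two half-walks $P,P'$ both survive with probability at most

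$$\big(z(P)z(P')\big)^{b/2}\le z(P)z(P').$$

The expectation is again at most $F(x)$.

This expectation is $\sum_{P\in\mathcal P_h}\prod_{v\in P}(1-\pi_v)$, with each product taken over distinct nodes. It is concave along any line that increases one coordinate and decreases another equally. As in [8], we repeatedly move two fractional coordinates to the better endpoint of such a line, and finally round up the last fractional coordinate. The resulting set has at most $bk$ nodes and leaves at most $\mathrm{OPT}+1/2$ walks. The number of walks is an integer, so the theorem follows. □

### 4.3. The rounding algorithm

Fix $h\ge3$ and a rational $\varepsilon\in(0,1)$. Write $\beta=\beta(h)$ and set

$$\eta=\frac{\varepsilon}{12\beta},\qquad \ell=\lceil\eta k\rceil,\qquad \sigma=\frac{1-3\eta}{\beta}.$$

**Algorithm 1: Threshold rounding**

**Input:** a network $G$ and a budget $k$. **Output:** a key node set $S$.

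1. If $k<1/\eta$, solve the problem by enumeration. Otherwise compute a maximal matching, and return its endpoints if it has at most $k$ edges.
2. Find a feasible $x$ for (1) that satisfies (2).
3. Put $S_0=\{v:x_v\ge\sigma\}$ and $G_0=G-S_0$. If $h$ is even, return $S_0$.
4. Put $\Lambda=\lambda(G_0)$ and $L=\{v\in V(G_0):x_v\ge\eta\}$. For a node $v$ of $G_0$, let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ count its neighbors in $G_0$ inside and outside $L$. Call $v$ *heavy* if $\mathrm{out}(v)\ge\Lambda$, and *light* otherwise.
5. Put $S_1=\{v\in V(G_0):\mathrm{in}(v)>\Lambda/\eta\}$.
6. Choose $\theta\in[0,\sigma]$ to minimize the size of
$$S_2=\{v\text{ heavy}:x_v>\theta\}\cup\{v\text{ light}:x_v>\sigma-\theta\}.$$
7. Return $S_0\cup S_1\cup S_2$.

**Theorem 3.** *For every fixed $h\ge1$ and rational $\varepsilon\in(0,1)$, there is a deterministic $(\beta(h)+\varepsilon,C)$-algorithm with $C=12\,(12\beta(h)/\varepsilon)^{h+2}$.*

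**Proof.** Theorem 2 covers $h\le2$. For $h\ge3$ we use Algorithm 1, which runs in polynomial time because Step 6 has only $O(N)$ distinct candidate sets.

A set returned in Step 1 is optimal, or has at most $2k$ nodes and leaves no walk. If the algorithm continues, no $k$ nodes cover all edges. Then $\mathrm{OPT}\ge1$, and $\Phi=\Phi(x)\le2\,\mathrm{OPT}$.

We use $L$ and $\Lambda$ for both parities, and write $A_0$ for the adjacency matrix of $G_0$. Since $\eta k\le\ell\le2\eta k$, we have $|L|\le2k/\eta\le2\ell/\eta^2$. On every edge of $G_0$, the entry of $M(x)$ is at least $1-2\sigma\ge3\eta$. Hence $\Lambda\le\lambda(M(x))/(3\eta)$, and

$$|L|\Lambda^h\le\eta^{-h-2}\Phi. \tag{3}$$

*Budget.* We have $\sum_v\mathrm{in}(v)^2=\|A_0\mathbf 1_L\|^2\le\Lambda^2|L|$, so $|S_1|\le\eta^2|L|\le2\eta k$. For uniformly random $\theta$, each node $v$ of $G_0$ belongs to $S_2$ with probability $x_v/\sigma$. Each node of $S_0$ has $x_v/\sigma\ge1$. Consequently,

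$$|S|\le\frac{k+\ell}{\sigma}+2\eta k\le\Big(\beta\,\frac{1+2\eta}{1-3\eta}+2\eta\Big)k\le(\beta+\varepsilon)k.$$

*Even $h$.* Here $\beta=m$. A walk $P$ of length $m$ in $G_0$ that ends outside $L$ has $x(P)\le m\sigma+\eta$, so $z(P)\ge\eta$. For every node $u$ of $G_0$, it follows that

$$(A_0^m\mathbf 1)_u\le\frac1\eta\sum_{P\in\mathcal P_m(u)}z(P)+(A_0^m\mathbf 1_L)_u.$$

Squaring and summing gives $W_h(G_0)\le2F(x)/\eta^2+2|L|\Lambda^h$.

*Odd $h$.* Here $\beta=h-1$. Call a walk $P$ of length $h$ in $G_0$ *charged* if $z(P)\ge\eta$. There are at most $F(x)/\eta$ charged walks. Every walk with two positions outside $L$ is charged, because $2\eta+(h-1)\sigma=1-\eta$. Also, at most $\mathbf 1_L^TA_0^h\mathbf 1_L\le|L|\Lambda^h$ walks have both ends in $L$.

Up to reversal, it remains to count the uncharged walks $P=(v_0,\dots,v_h)$ of $G-S$ with $v_0\notin L$ and $v_h\in L$. Each has $v_1\in L$. There are three cases.

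(a) *The node $v_1$ is light.* The walk $(v_1,\dots,v_h)$ has both ends in $L$, so it can be chosen in at most $|L|\Lambda^{h-1}$ ways. There are at most $\Lambda$ choices of $v_0$. This gives at most $|L|\Lambda^h$ walks.

(b) *The node $v_{h-1}$ is heavy.* Since $v_{h-1}\notin S_1$, we have $\mathrm{in}(v_{h-1})\le\mathrm{out}(v_{h-1})/\eta$. Thus each prefix $(v_0,\dots,v_{h-1})$ has at most $1/\eta$ times as many extensions into $L$ as extensions in $G_0$ outside $L$. The latter are all charged. This gives at most $F(x)/\eta^2$ walks.

(c) *The node $v_1$ is heavy and $v_{h-1}$ is light.* Neither belongs to $S_2$, so $x_{v_1}+x_{v_{h-1}}\le\sigma$. Then $x(P)\le\eta+\sigma+(h-2)\sigma\le1-\eta$. The walk is charged, so this case cannot occur.

For either parity, (3) now yields

$$W_h(G-S)\le3F(x)/\eta^2+3|L|\Lambda^h\le6\eta^{-h-2}\Phi\le12\eta^{-h-2}\,\mathrm{OPT}.\qquad\square$$

**Corollary 1.** *For fixed $h$, consider finding the fewest nodes whose set influence reaches a given attainable target. This problem has an $(h/2+1)$-approximation for even $h$ and an $(h+1)$-approximation for odd $h$. Under the UGC, approximating it within $\beta(h)-\varepsilon$ is NP-hard.*

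**Proof.** Apply Theorem 2 for $k=0,1,\dots$ until the target is reached. For hardness, use the target $W_h(G)-T$ in Theorem 1. □

## 5. Comparison with SIA

We compare the algorithms through their worst-case behavior. By the standard greedy bound, $tk$ rounds of SIA leave at most $\mathrm{OPT}+e^{-t}W_h(G)$ walks. Since $W_h(G)\le N^{h+1}$, it reaches $\mathrm{OPT}$ within $O(k\log N)$ rounds for fixed $h$. The following example, in the spirit of Johnson's examples for greedy covering [17], shows that the logarithm is necessary.

**Theorem 4.** *For every fixed $h\ge1$, there are arbitrarily large instances with $\mathrm{OPT}=0$ on which SIA, under any tie-breaking rule, leaves a walk of length $h$ until it has deleted $\Omega(k\log N)$ nodes.*

**Proof.** Take an independent set $O$ of $k=(h+1)2^{s+1}$ nodes. Halve it recursively into blocks, where a block of height $j\in\{0,\dots,s\}$ has $(h+1)2^{j+1}$ nodes. For each block of height $j$, add $2^j$ *decoys* adjacent to exactly the nodes of that block. Deleting $O$ removes every edge. The number of decoys is $(s+1)2^s=\Omega(k\log N)$.

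We claim that, throughout SIA, each component with an edge consists of a block, at least one of its own decoys, and all decoys of its proper sub-blocks. It suffices to show that, in such a component, a decoy $b$ of the top block lies on strictly more walks than any node other than its twins. Let the block have height $j$, and let the component have $W$ walks of length $h$.

Let $b'$ be a decoy of a proper sub-block. Replacing $b'$ by $b$ injects the walks that contain $b'$ but not $b$ into those that contain $b$ but not $b'$. The map is not surjective, because $b$ has additional neighbors. So $b$ lies on more walks than $b'$.

The nodes of the block are equivalent under automorphisms of the component. Each therefore lies on at most $(h+1)W/((h+1)2^{j+1})=W/2^{j+1}$ walks. On the other hand, the first two positions of any walk hold one block node and one decoy. Replacing the decoy at that position by $b$ gives a walk through $b$. Block nodes have degree at most $2^{j+1}-1$, so this map is at most $(2^{j+1}-1)$-to-one. Hence $b$ lies on more than $W/2^{j+1}$ walks.

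This proves the claim. SIA deletes only decoys while any remain, and each remaining decoy supports a walk of length $h$. □

## 6. Conclusion

For every fixed walk length, and assuming the UGC and P ≠ NP, the budget factor $\beta(h)$ separates constant-factor approximation of the surviving walks from polynomial inapproximability. Long odd walks require about twice the budget of long even walks, and SIA exceeds the threshold by a logarithmic factor.

These results concern the walk count of [1], and hence its estimate of the spectral radius. They do not determine the approximability of the spectral radius itself. The degree of our running time depends on $h$ and $\varepsilon$, and we make no claim of practical speed. When no loss in the walk count is allowed, Corollary 1 leaves an additive gap of at most one for even $h$ and at most two for odd $h$.

## Appendix A. Proof of Theorem 1

The *density* of a subset is its size divided by the size of the ambient set. We use the following averaging fact several times: if a subset of a product has density at least $2\alpha$, then at least an $\alpha$ fraction of its fibers have density at least $\alpha$.

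### A.1. The starting problem

**Lemma 2** (Svensson [11]; the case $r=2$ is due to [10]). *Assume the UGC. For every integer $r\ge2$ and every $\gamma>0$, it is NP-hard to distinguish between the following cases for an acyclic digraph.*

- *Yes: some node set of density at most $1/r+\gamma$ meets every directed path with $r$ nodes.*
- *No: every node set of density at least $\gamma$ contains a directed path with $r$ nodes.*

For $h\le4$ we have $\beta(h)=2$. Apply Lemma 2 with $r=2$ and $\gamma=\varepsilon/6$, forget the directions, and set $T=0$ and $k=\lfloor(1/2+\gamma)N\rfloor$. Since $W_h(G-S)=0$ exactly when $S$ is a vertex cover, Theorem 1 follows.

From now on, let $h\ge5$, $\beta=\beta(h)$ and $n=h-2$. Thus $\beta=m$ and $n=2m-2$ for even $h$, while $\beta=2m$ and $n=2m-1$ for odd $h$.

Let $U$ be a set with an arc relation $\to$ and, for odd $h$, a symmetric relation $\sim$. A *pattern* is a sequence $(v_0,\dots,v_n)$ in $U$ such that

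$$v_0\to v_1\to\dots\to v_{m-1},\qquad v_n\to v_{n-1}\to\dots\to v_{n-m+1},$$

and, for odd $h$, also $v_{m-1}\sim v_m$.

**Lemma 3.** *Assume the UGC. For every $\gamma\in(0,1)$, it is NP-hard to distinguish between the following cases.*

- *Yes: some subset of $U$ of density at most $1/\beta+\gamma$ meets every pattern.*
- *No: every subset of $U$ of density at least $\gamma$ contains a pattern.*

**Proof.** For even $h$, use Lemma 2 with $r=m$. Every pattern contains a directed $m$-node path, and traversing such a path forward and back gives a pattern.

For odd $h$, apply Lemma 2 twice to the same instance of an NP-complete problem, with accuracy $\gamma/2$. This gives a digraph $D_1$ for $r=m$ and a digraph $D_2$ for $r=2$. Put $U=V(D_1)\times V(D_2)$. Let $(v,y)\to(v',y)$ when $v\to v'$ in $D_1$. Let $(v,y)\sim(v',y')$ when $y$ and $y'$ are joined by an arc of $D_2$ in either direction.

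In the Yes case, take the product of the two hitting sets. One half of each pattern has its second coordinate in the hitting set of $D_2$, and that half meets the product. The density is at most $(1/m+\gamma/2)(1/2+\gamma/2)\le1/(2m)+\gamma$.

In the No case, a set of density at least $\gamma$ has fibers of density at least $\gamma/2$ over at least a $\gamma/2$ fraction of $V(D_2)$. Two of these nodes are joined by an arc. Each of their fibers contains a directed $m$-node path, and the two paths form a pattern. □

### A.2. Labels that penalize backtracking

We now build edge weights under which each edge is efficient at only one time, up to reversal of the walk. Fix a rational $\alpha$ with $0<\alpha\le\varepsilon/(\beta(\beta+2))$, and put

$$q=\lceil n/2\rceil,\qquad d=\lfloor nq/\alpha\rfloor+1,\qquad B=8n^2+1.$$

A *label* is a string of length less than $d$ over $\{0,\dots,q-1\}$. Suppose that $u'$ begins with $u$ followed by the digit $j$. We then say that the pair $\{u,u'\}$ has *type* $j$. A step from $u$ to $u'$ is a *descent*, and the opposite step is an *ascent*. Every type is smaller than $n/2$.

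A *label walk* is a sequence $(u_0,\dots,u_n)$ in which every step is a descent or an ascent. It is *tight* if:

- its first $m-1$ steps are descents of types $0,1,\dots,m-2$, in this order;
- the same holds for its reversal;
- for odd $h$, its middle step has type $m-1$.

Define $g$ on $\{0,\dots,n\}$ by $g(t)=n^2-t^2$ for $t<n/2$ and $g(n-t)=-g(t)$. In particular, $g(n/2)=0$ when $n$ is even. For a label $u$ with digits $u[1],\dots,u[|u|]$, set

$$\kappa_u=B^{d-|u|},\qquad \varphi_u=\sum_{i=1}^{|u|}u[i]\,B^{d-i+1},\qquad p_u(t)=\varphi_u\,(n-2t)+\kappa_u\,g(t).$$

These are integers, and $p_u(n-t)=-p_u(t)$. A pair of type $j$, with $u$ the shorter label, receives the weight

$$a(u,u')=a(u',u)=p_{u'}(j+1)-p_u(j).$$

The weight of a label walk is

$$\mathrm{wt}(u_0,\dots,u_n)=p_{u_0}(0)+p_{u_n}(0)+\sum_{t=0}^{n-1}a(u_t,u_{t+1}).$$

**Lemma 4.** *Tight label walks have weight $0$. All other label walks have weight at most $-1$.*

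**Proof.** Let $\{u,u'\}$ have type $j$, with $u$ shorter, and put $D(t)=p_{u'}(t+1)-p_u(t)$ for $0\le t<n$. We first show that $D$ has its unique minimum at $t=j$.

We have $\varphi_{u'}=\varphi_u+j\kappa_u+\rho$ with $0\le\rho\le n\kappa_u/(B-1)$, and $\kappa_{u'}\le\kappa_u/B$. Therefore

$$D(t)=-2\varphi_u+j\kappa_u(n-2)+\kappa_u\big(-2jt-g(t)\big)+\xi(t),$$

where

$$|\xi(t)|=\big|\rho\,(n-2t-2)+\kappa_{u'}g(t+1)\big|\le\frac{2n^2\kappa_u}{B-1}=\frac{\kappa_u}{4}.$$

For $t<n/2$, we have $-2jt-g(t)=(t-j)^2-j^2-n^2$. For $n/2\le t<n$, we have $g(t)\le0$ and $2j\le n-1$, so

$$-2jt-g(t)\ge-(n-1)^2\ge1-n^2.$$

In both ranges, the value at any $t\ne j$ exceeds the value at $j$ by at least one. Hence $D(t)-D(j)\ge\kappa_u/2>0$ for $t\ne j$.

For the ascent from $u'$ to $u$, antisymmetry gives $p_u(t+1)-p_{u'}(t)=D(n-1-t)$. Thus every step of a label walk satisfies

$$a(u_t,u_{t+1})\le p_{u_{t+1}}(t+1)-p_{u_t}(t), \tag{4}$$

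with equality exactly for a descent of type $t$ or an ascent of type $n-1-t$.

Summing (4) and using $p_{u_n}(n)=-p_{u_n}(0)$ gives $\mathrm{wt}\le0$. Since all types are smaller than $n/2$, equality holds at every step exactly when the walk is tight. Weights are integers, so the lemma follows. □

Next we show that tight walks cannot be cut cheaply. Let $\mathcal L$ contain $q^{d-|u|}$ distinguishable copies of each label $u$, so that $|\mathcal L|=dq^d$. Copies inherit all the definitions above.

**Lemma 5.** *Every subset of $\mathcal L$ of density at least $\alpha$ contains a tight label walk.*

**Proof.** For a set $Y$ of labels, put $\mu(Y)=\sum_{u\in Y}q^{-|u|}$. The set $Y$ of labels represented in the given subset has $\mu(Y)\ge\alpha d>nq$.

We claim that, for any digits $j_1,\dots,j_r$ with $r\le n$, there are $y_0,\dots,y_r\in Y$ such that each $y_i$ begins with $y_{i-1}j_i$. Put $Y_r=Y$, and for $i=r,\dots,1$ let

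$$Y_{i-1}=\{u\in Y_i:\text{some member of }Y_i\text{ begins with }uj_i\}.$$

The strings $uj_i$ with $u\in Y_i\setminus Y_{i-1}$ form a prefix-free set. Indeed, if $uj_i$ were a proper prefix of another such string $u'j_i$, it would be a prefix of $u'\in Y_i$. Kraft's inequality now gives $\mu(Y_i\setminus Y_{i-1})\le q$. So $Y_0$ is nonempty, and we can choose $y_i\in Y_i$ successively. This proves the claim.

For even $h$, use the digits $0,\dots,m-2$ and the walk $(y_0,\dots,y_{m-1},\dots,y_0)$. For odd $h$, use the digits $0,\dots,m-1,0,\dots,m-2$ and the walk

$$(y_0,\dots,y_{m-1},\ y_{2m-1},y_{2m-2},\dots,y_m).$$

Its middle step has type $m-1$, because $y_m$ is a prefix of $y_{2m-1}$. Both walks are tight. □

### A.3. The network

Take an instance $U$ of Lemma 3 with $\gamma=\alpha/(2|\mathcal L|^h)$. The *skeleton* is an undirected graph on the $s=|U||\mathcal L|$ nodes of $U\times\mathcal L$. If $\{u,u'\}$ has type $j$, with $u$ shorter, we join $(v,u)$ to $(v',u')$ when

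- $j\le m-2$ and $v\to v'$, or
- $j=m-1$ and $v\sim v'$, which occurs only for odd $h$.

The definitions give the following property.

(∗) *If $(u_t)_{t=0}^n$ is tight, then $((v_t,u_t))_{t=0}^n$ is a skeleton walk exactly when $(v_t)_{t=0}^n$ is a pattern.*

Let $Z\ge1$ be an integer bounding all $|a(u,u')|$ and $|p_u(0)|$. Put

$$J=hZ+1,\qquad \Gamma=(2h+5)J,\qquad R=\Big\lceil(hs^h/\gamma)^h(2s)^{h+1}\Big\rceil^2,\qquad \Omega=\{1,\dots,R\}^{3J}.$$

The network $G$ is built as follows.

1. Its *core nodes* are the triples $(v,u,\omega)\in U\times\mathcal L\times\Omega$.
2. For each skeleton edge between $(v,u)$ and $(v',u')$, join $(v,u,\omega)$ to $(v',u',\omega')$ whenever $\omega$ and $\omega'$ agree in their first $J-a(u,u')$ coordinates. This gives a regular bipartite graph of degree $R^{2J+a(u,u')}$.
3. Attach $R^{3J+p_u(0)}$ private leaves to each core node $(v,u,\omega)$.

The numbers $J$, $\gamma$ and $|\mathcal L|$ depend only on $h$ and $\varepsilon$. Also $N\le2sR^{7J}\le R^{7J+1}$, so the construction takes polynomial time. Set

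$$k=\big\lfloor(1/\beta+\gamma)\,s|\Omega|\big\rfloor,\qquad T=(2s)^{h+1}R^{\Gamma-1}.$$

The *shape* of a walk of length $h$ records, at each position, the underlying skeleton node and whether the position holds a core node or a leaf. There are at most $(2s)^{h+1}$ shapes. A shape is *dominant* if both ends are leaves, all interior positions are core nodes, and the interior labels form a tight walk.

**Lemma 6.** *A dominant shape has exactly $R^\Gamma$ walks. Every other shape has at most $R^{\Gamma-1}$ walks.*

**Proof.** Suppose that a shape has $e\le2$ leaves at its ends and $i$ leaves in its interior. It then has $h-e-2i$ steps between core nodes. To specify a walk of this shape, we choose its first core node, each step between core nodes, and each leaf. The number of choices is $R$ raised to the power

$$3J+2J(h-e-2i)+3J(e+i)+w=\Gamma+(e-i-2)J+w.$$

Here $w$ is a sum of $h-i$ terms of the form $a(u,u')$ or $p_u(0)$, so $|w|\le hZ$.

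If $(e,i)\ne(2,0)$, the exponent is at most $\Gamma-J+hZ=\Gamma-1$. If $(e,i)=(2,0)$, then $w$ is the weight of the interior label walk, and Lemma 4 applies. □

### A.4. The two cases

**Yes case.** Let $U'\subseteq U$ have density at most $1/\beta+\gamma$ and meet every pattern. Delete $U'\times\mathcal L\times\Omega$, which has at most $k$ nodes. By (∗), no walk of dominant shape survives. Lemma 6 gives $\mathrm{OPT}\le T$.

**No case.** Let $|S|\le(\beta-\varepsilon)k$. Every walk through a leaf also visits its neighbor, so we may replace each deleted leaf by that neighbor. Thus we assume that $S$ contains only core nodes. Since $\gamma\le\alpha$, its density in the core is at most

$$(\beta-\varepsilon)(1/\beta+\alpha)\le1-\varepsilon/\beta+\beta\alpha\le1-2\alpha.$$

For at least an $\alpha$ fraction of the pairs $(v,\omega)$, the surviving labels therefore have density at least $\alpha$. By Lemma 5, they contain a tight label walk. There are at most $|\mathcal L|^h$ such walks. Hence one tight walk $(u_0,\dots,u_n)$ survives over every pair in some set $X\subseteq U\times\Omega$ of density at least $\alpha/|\mathcal L|^h=2\gamma$.

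For at least a $\gamma$ fraction of the points $\omega$, the fiber of $X$ has density at least $\gamma$ in $U$, and so contains a pattern. There are at most $s^h$ patterns. We thus obtain one pattern $(v_0,\dots,v_n)$ and a set $\Omega'\subseteq\Omega$ of density at least $\zeta=\gamma/s^h$ such that

$$(v_t,u_t,\omega)\notin S\qquad\text{for all }0\le t\le n\text{ and }\omega\in\Omega'.$$

By (∗), the pairs $(v_t,u_t)$ form the interior of a dominant shape.

It remains to count the surviving walks of this shape. Each of its $n$ core steps partitions $\Omega$ into equal blocks, according to the coordinates that must agree in that step. While some block meets the current $\Omega'$ in a positive fraction smaller than $\zeta/h$ of the block, remove that intersection from $\Omega'$. Each block is treated at most once, so each partition removes density at most $\zeta/h$.

Since $n=h-2$, the final set has density at least $\zeta/h$. It also fills at least a $\zeta/h$ fraction of every block that it meets. We can therefore stay inside it while keeping at least a $\zeta/h$ fraction of the choices for the first core node and for each core step. No leaf was deleted. By Lemma 6 and the choice of $R$,

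$$W_h(G-S)\ge(\zeta/h)^hR^\Gamma\ge\sqrt R\;T>N^cT,\qquad c=\frac1{14J+3}.$$

This completes the proof of Theorem 1. □

## References

[1] M. Zhou, H. Liu, H. Liao, G. Liu, R. Mao, Finding the key nodes to minimize the victims of the malicious information in complex network, Knowl.-Based Syst. (2024) 111632.

[2] D. Chakrabarti, Y. Wang, C. Wang, J. Leskovec, C. Faloutsos, Epidemic thresholds in real networks, ACM Trans. Inf. Syst. Secur. 10 (4) (2008).

[3] C. Chen, H. Tong, B.A. Prakash, C.E. Tsourakakis, T. Eliassi-Rad, C. Faloutsos, D.H. Chau, Node immunization on large graphs: Theory and algorithms, IEEE Trans. Knowl. Data Eng. 28 (1) (2016) 113–126.

[4] S. Saha, A. Adiga, B.A. Prakash, A.K.S. Vullikanti, Approximation algorithms for reducing the spectral radius to control epidemic spread, in: SDM, 2015, arXiv:1501.06614.

[5] M. Ahmad, S. Ali, J. Tariq, I. Khan, M. Shabbir, A. Zaman, Combinatorial trace method for network immunization, Inform. Sci. 519 (2020) 215–228.

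[6] E. Angriman, A. van der Grinten, A. Bojchevski, D. Zügner, S. Günnemann, H. Meyerhenke, Group centrality maximization for large-scale graphs, in: ALENEX, 2020, arXiv:1910.13874.

[7] R. Gandhi, S. Khuller, A. Srinivasan, Approximation algorithms for partial covering problems, J. Algorithms 53 (1) (2004) 55–84.

[8] A.A. Ageev, M.I. Sviridenko, Pipage rounding: A new method of constructing algorithms with proven performance guarantee, J. Comb. Optim. 8 (2004) 307–328.

[9] R. Aharoni, R. Holzman, M. Krivelevich, On a theorem of Lovász on covers in r-partite hypergraphs, Combinatorica 16 (1996) 149–174.

[10] S. Khot, O. Regev, Vertex cover might be hard to approximate to within 2 − ε, J. Comput. System Sci. 74 (3) (2008) 335–349.

[11] O. Svensson, Hardness of vertex deletion and project scheduling, Theory Comput. 9 (2013) 759–781.

[12] E. Lee, Improved hardness for cut, interdiction, and firefighter problems, in: ICALP, 2017.

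[13] E. Lee, Partitioning a graph into small pieces with applications to path transversal, in: SODA, 2017.

[14] H. Furstenberg, B. Weiss, Markov processes and Ramsey theory for trees, Combin. Probab. Comput. 12 (2003) 547–563.

[15] OpenAI, The Unique Games Theorem, preprint, September 2026, github.com/openai/math.

[16] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[17] D.S. Johnson, Approximation algorithms for combinatorial problems, J. Comput. System Sci. 9 (3) (1974) 256–278.
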